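# A Short Proof of the Convergence of Continual Federated Learning with Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual federated learner must train on a new task without losing what it learned on earlier ones. The main theorem of Keshri, Shah and Prasad (2025) states that their replay-based method, C-FLAG, reaches stationarity on the earlier tasks at the rate $\mathcal O(1/\sqrt T)$ in $T$ communication rounds. We derive this rate, with explicit constants, by substituting one elementary inequality into another. The proof needs neither their bounded memory gradient assumption nor their bound on the dissimilarity of the tasks. When the latter is available, the same inequalities give $\mathcal O(1/T)$.

The original statement needs one correction. Its proof treats the bias of a fixed buffer as having mean zero along the iterates, and we show that the statement is false for every value $m\ge1$ of the relative bias constant. We prove it for every $m<1$ without the mean-zero property, and for every $m$ when that property holds.

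## 1 INTRODUCTION

In continual federated learning (CFL), clients train a shared model on a sequence of tasks while keeping their data private. Training on the current task can degrade the model on past tasks, an effect known as catastrophic forgetting. Replay methods counter it by storing a few past samples at each client. Their analysis must account for both the bias of these samples and the drift caused by local training.

Keshri et al. (2025), henceforth KSP, proposed the replay method C-FLAG. Each round combines one step on the memory, with learning rate $\alpha$, and $E$ local steps on the current task, with learning rate $\beta_t$. Their main result, Theorem 5, states that the past-task loss $f$ satisfies

$$
\min_t\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac1{\sqrt T}\Big)
\qquad\text{when}\qquad
\alpha=\frac1{L(1+m)},\quad \beta_t<\frac c{\sqrt T}.
$$

Here $L$ is the smoothness constant and $m$ bounds the relative bias of the memory. Their proof passes through four preliminary results and nine auxiliary statements, and it relies on a separate convergence analysis for the joint loss on memory and current data.

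**Contributions:** We regard a round of C-FLAG as a gradient step on $f$ plus a drift. Smoothness of $f$ bounds the gradients in terms of the drift. Smoothness of the current-task losses bounds the drift in terms of the gradients. Over a number of rounds of order $\sqrt T$ these two bounds combine, and that many rounds suffice for the rate. Our results are the following.

- We give a self-contained proof of the $\mathcal O(1/\sqrt T)$ rate, with the learning rates of KSP and no assumption relating the two tasks (Theorem 3).
- Under the dissimilarity bound used in their proof, we obtain $\mathcal O(1/T)$ for the average over all rounds (Corollary 4).
- We show that for a fixed buffer the theorem holds in general exactly when $m<1$ (Proposition 5). The values of $m$ that we exclude therefore cannot be covered by any proof.

## 2 PROBLEM FORMULATION

There are $N$ clients, with weights $p_i\ge0$ that sum to one. Client $i$ has a finite past dataset $\mathcal P^i$ with average loss $f_i$, and a finite current dataset $\mathcal C^i$ with sample losses $g_{i,j}$. All losses are functions on $\mathbb R^n$ and may be non-convex. We write

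$$
f=\sum_{i}p_if_i,\qquad g_i=\frac1{|\mathcal C^i|}\sum_{j\in\mathcal C^i}g_{i,j},\qquad g=\sum_i p_ig_i .
$$

The past data are accessible only through buffers $\mathcal M^i\subset\mathcal P^i$. Let $f_i^\dagger$ be the average loss on $\mathcal M^i$, and let $f^\dagger=\sum_ip_if_i^\dagger$. In KSP the buffers are sampled uniformly once and then fixed. We also allow them to change between rounds, in which case $f^\dagger$ refers to the current buffers.

Expectations are over the buffers and the samples chosen in local steps. There are finitely many outcomes, so all expectations are finite.

## 3 C-FLAG ALGORITHM

In round $t=0,\dots,T-1$, client $i$ starts at $x^i_{t,0}=x_t$. For $k=0,\dots,E-1$ it takes the incrementally aggregated gradient step

$$
x^i_{t,k+1}=x^i_{t,k}-\beta_t\Big[\nabla g(x_t)+\frac1{|\mathcal C^i|}\sum_{j\in\mathcal C^i}\Big(\nabla g_{i,j}\big(x^i_{t,\tau^i_{k,j}}\big)-\nabla g_{i,j}(x_t)\Big)\Big]. \tag{1}
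$$

The index $\tau^i_{k,j}\in\{0,\dots,k\}$ is the last local step at which the gradient of sample $j$ was refreshed. Our proofs apply to any such indices. The server then sets

$$
x_{t+1}=\sum_ip_ix^i_{t,E}-\alpha\nabla f^\dagger(x_t).
$$

This is the non-adaptive server rule that KSP state in their supplementary material and use to prove their Theorem 5.

We name the true gradient, the memory gradient, the bias and the drift:

$$
u_t=\nabla f(x_t),\qquad v_t=\nabla f^\dagger(x_t),\qquad b_t=v_t-u_t,\qquad d_t=\sum_ip_i(x^i_{t,E}-x_t).
$$

A round then takes the form

$$
x_{t+1}=x_t-\alpha v_t+d_t. \tag{2}
$$

Throughout, $\alpha=1/(L(1+m))$ and $0\le\beta_t\le\beta:=c/\sqrt T$, where $c>0$ is arbitrary.

## 4 CONVERGENCE ANALYSIS

This section states the two inequalities and the resulting rate. Complete proofs are in the supplementary material below.

**Assumption A** (Smoothness). The functions $f$ and $g_{i,j}$ have $L$-Lipschitz gradients, and $\Delta:=f(x_0)-\inf f$ is finite.

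**Assumption B** (Bounded bias). $\|b_t\|^2\le m\|u_t\|^2$ for every $t$.

**Assumption C** (Small or centered bias). One of the following holds.

- (i) $m<1$. In this case we put $\eta=\alpha\,\frac{1-m}{1+m}$.
- (ii) $\mathbb E\langle u_t,b_t\rangle=0$ for every $t$. In this case we put $\eta=\alpha$.

In both cases $0<\eta\le1/L$.

Assumptions A and B belong to the setting of KSP. They state the smoothness of the $g_{i,j}$ in their supplementary material, and they use a lower bound on $f$ when they treat $f(x_0)-f(x_T)$ as a constant. They assume constants $m_i<1$, and introduce $m$, such that

$$
\|\nabla f_i^\dagger(x)-\nabla f_i(x)\|^2\le m_i\|\nabla f_i(x)\|^2\le m\|\nabla f(x)\|^2\qquad\text{for all }i,x. \tag{3}
$$

This implies Assumption B by convexity of the squared norm.

Condition C(ii) is a property that KSP use without listing it as an assumption. It holds, for example, if the buffers are redrawn uniformly in every round. Condition C(i) asks nothing about how the buffers are chosen. Section 5 shows that Assumption C cannot be omitted.

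For $1\le K\le T$, put

$$
U_K=\frac1K\sum_{t=0}^{K-1}\mathbb E\|u_t\|^2,\qquad G=\|\nabla g(x_0)\|.
$$

The first inequality bounds the gradients by the drift.

**Lemma 1.** *Under Assumptions A–C,*

$$
U_K\le\frac{4\Delta}{\eta K}+\frac{11}{\eta^2K}\sum_{t=0}^{K-1}\mathbb E\|d_t\|^2 .
$$

The second bounds the drift by the gradients. It is the only place where the local steps and their delays enter.

**Lemma 2.** *Under Assumptions A and B, if $\beta ELK\le\frac12$, then on every run*

$$
\|d_t\|\le\beta E\Big(2G+3\sum_{s=0}^{K-2}\|u_s\|\Big)\qquad\text{for all }0\le t<K.
$$

Substituting Lemma 2 into Lemma 1 puts $U_K$ on the right-hand side with a coefficient of order $(\beta K)^2$. This coefficient is below $1/2$ when $K$ is a small multiple of $\sqrt T$, which gives the main theorem.

**Theorem 3.** *Under Assumptions A–C, for every $T\ge1$,*

$$
\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{320\,cE\Delta}{\eta^2\sqrt T}+\frac{8\Delta}{\eta T}+\frac{176\,c^2E^2G^2}{\eta^2T}=\mathcal O\Big(\frac1{\sqrt T}\Big). \tag{4}
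$$

For large $T$ the proof bounds the average $U_K$ with $K\ge2$. The rate therefore also holds, with doubled constants, if $t=0$ is excluded from the minimum.

The constant in the bound of KSP involves a further quantity $\omega$, which measures the dissimilarity of the memory and the current task. If $\omega$ is finite, as their bound requires, then $\|\nabla g-\nabla f^\dagger\|$ is bounded (see Section S.3). The two lemmas then give a faster rate.

**Corollary 4.** *Suppose that Assumptions A–C hold and that $\|\nabla g(x_t)-v_t\|\le W$ for all $t$. If $T\ge400(1+m)c^2E^2/\eta^2$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8\Delta}{\eta T}+\frac{176\,c^2E^2W^2}{\eta^2T}.
$$

## 5 C-FLAG: THE BIAS OF A FIXED MEMORY

A uniformly sampled buffer gives $\mathbb E\nabla f^\dagger(x)=\nabla f(x)$ at every deterministic point $x$. KSP apply this identity at $x_t$ in order to discard their overfitting term. When the buffer is fixed, however, $x_t$ depends on it, and the identity can fail there.

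Theorem 3 shows that the conclusion survives if $m<1$. The conditions $m_i<1$ do not imply $m<1$, because the gradients of different clients can cancel. For $m\ge1$ the conclusion itself can fail.

**Proposition 5.** *There is a problem with two clients, bounded smooth losses on $\mathbb R$, and uniformly sampled fixed buffers, with the following properties.*

1. *It satisfies Assumptions 1–3 of KSP, has $\omega<\infty$, and satisfies (3) for every $m\ge1$.*
2. *For every choice of $m$, $c$ and $E$, and all $T\ge(3cE/\alpha)^2$,*

$$
\min_{0\le t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge\frac18 .
$$

For a fixed buffer and arbitrary $m$, the rate still holds for the memory loss $f^\dagger$, provided that it is $L$-smooth and bounded below. To see this, condition on the buffer and apply Theorem 3 with $f^\dagger$ in place of $f$. The bias is then zero, so Assumptions B and C(ii) hold.

## 6 RELATED WORKS AND DISCUSSIONS

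**Gradient Methods with Errors:** Treating incremental updates as errors in a gradient method is classical; see Bertsekas and Tsitsiklis (2000). Ajalloeian and Stich (2020) give non-convex rates when the squared bias is at most $m\|\nabla f\|^2+\zeta^2$ with $m<1$. Lemma 1 is a descent inequality of this standard kind, and the threshold $m<1$ is the one in their work. Corollary 4 follows the same pattern. Limiting the horizon in terms of the step size, in order to control a quantity that may grow, also appears in Khaled and Richtárik (2020).

**Drift under Delayed Gradients:** The local rule (1) comes from FedTrack (Mitra et al., 2021). Building on that work, KSP bound the drift within one round by $4\beta E\|\nabla g(x_t)\|$, using an estimate of the delay error followed by an induction. Lemma 2 instead takes a single maximum over clients, local steps and rounds. This handles the delays, the drift and the growth of $\nabla g(x_t)$ together.

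**Comparison with KSP:** Their proof and ours start from the same smoothness expansion. Following Han et al. (2023), they extract a forgetting term, part of which is linear in the drift. They control it through the assumption $\|\nabla f_i^\dagger(x_t)\|\le r_i\|\nabla g(x_t)\|$, the constant $\omega$, and a descent inequality for the joint loss adapted from FedTrack. We absorb the linear part into the decrease of $f$, so that only $\|d_t\|^2$ remains, and we use none of these three ingredients in Theorem 3.

**Later Analyses of CFL:** Xu and Li (2026a, 2026b) prove stationarity bounds for other algorithms and for combinations of all task losses, assuming bounded gradients. Shah et al. (2026) regulate forgetting through virtual queues. We know of no other proof of the C-FLAG theorem.

## 7 CONCLUSIONS AND FUTURE WORK

The $\mathcal O(1/\sqrt T)$ rate of C-FLAG on past tasks follows from one descent inequality and one drift inequality. It holds for every $m$ when the bias is centered along the iterates. With a fixed buffer it holds for $m<1$, and this range cannot be enlarged. Like the original theorem, Theorem 3 concerns the best iterate, the past-task loss and non-adaptive learning rates. It would be useful to have an equally direct analysis of the last iterate and of the client-wise adaptive rates.

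## References

A. Ajalloeian and S. U. Stich (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

D. P. Bertsekas and J. N. Tsitsiklis (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization* 10(3), 627–642.

S. Han, Y. Kim, T. Cho and J. Lee (2023). On the convergence of continual learning with adaptive methods. *UAI*. arXiv:2404.05555.

S. K. Keshri, N. Shah and R. Prasad (2025). On the convergence of continual federated learning using incrementally aggregated gradients. *AISTATS*, PMLR 258, 5068–5076. arXiv:2411.07959.

A. Khaled and P. Richtárik (2020). Better theory for SGD in the nonconvex world. arXiv:2002.03329.

A. Mitra, R. Jaafar, G. J. Pappas and H. Hassani (2021). Federated learning with incrementally aggregated gradients. *IEEE Conference on Decision and Control*.

N. Shah, N. K. R. Somireddy, Z. Shaban, R. Prasad and B. N. Bharath (2026). Federated continual learning as a distributed drift-plus-penalty control problem. arXiv:2608.21539.

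L. Xu and J. Li (2026a). Server-proximal aggregation for federated domain-incremental learning under partial participation: task-uniform convergence and backward transfer. arXiv:2601.22274.

L. Xu and J. Li (2026b). Historical gradient reconstruction for adaptive federated continual learning. arXiv:2611.38490.

---

# Supplementary Material

## S PROOFS AND EXTENDED DISCUSSIONS

Section S.1 contains the entire proof of the main theorem. The later sections are not needed for it.

### S.1 Proofs of the Lemmas and the Main Theorem

Put $\lambda=L\alpha=1/(1+m)$. Since $0<\lambda\le1$ and $\lambda\sqrt m\le\frac12$, Assumption B gives

$$
\lambda\|v_t\|\le\tfrac32\|u_t\|,\qquad \|u_t-\lambda v_t\|=\|(1-\lambda)u_t-\lambda b_t\|\le\tfrac32\|u_t\|. \tag{5}
$$

**Proof of Lemma 1.** We drop the index $t$ from $u,v,b,d$. By (2) and the smoothness of $f$,

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le\langle u,d-\alpha v\rangle+\frac L2\|d-\alpha v\|^2\\
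&=\underbrace{-\alpha\langle u,v\rangle+\frac{\alpha\lambda}2\|v\|^2}_{\mathrm I}
+\underbrace{\langle u-\lambda v,d\rangle+\frac L2\|d\|^2}_{\mathrm{II}} .
\end{aligned}
$$

Expanding $v=u+b$ and using $\lambda(\|u\|^2+\|b\|^2)\le\|u\|^2$, we get

$$
\mathrm I\le-\frac\alpha2\|u\|^2-\frac{\alpha m}{1+m}\langle u,b\rangle .
$$

Under C(i) we have $-\langle u,b\rangle\le\|u\|^2$, and under C(ii) the last term has mean zero. In both cases $\mathbb E[\mathrm I]\le-\frac\eta2\,\mathbb E\|u\|^2$.

By (5), the bound $L\le1/\eta$ and Young's inequality,

$$
\mathrm{II}\le\frac32\|u\|\|d\|+\frac1{2\eta}\|d\|^2\le\frac\eta4\|u\|^2+\frac{11}{4\eta}\|d\|^2 .
$$

Hence

$$
\frac\eta4\,\mathbb E\|u_t\|^2\le\mathbb E\big[f(x_t)-f(x_{t+1})\big]+\frac{11}{4\eta}\,\mathbb E\|d_t\|^2 .
$$

Sum over $0\le t<K$ and divide by $\eta K/4$. ∎

**Proof of Lemma 2.** Let $S=\sum_{s=0}^{K-2}\|u_s\|$. Let $D$ be the maximum of $\|x^i_{t,k}-x_t\|$ over all clients $i$, rounds $t<K$ and steps $k\le E$. Then $\|d_t\|\le D$ for $t<K$.

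For such $t$, the smoothness of $g$ together with (2) and (5) gives

$$
\|\nabla g(x_t)\|\le G+L\|x_t-x_0\|\le G+\tfrac32S+L(K-1)D .
$$

Each gradient difference in (1) has norm at most $LD$. The square bracket in (1) therefore has norm at most $G+\frac32S+LKD$. A local iterate is at most $E$ steps from $x_t$, so

$$
D\le\beta E\big(G+\tfrac32S+LKD\big)\le\beta E\big(G+\tfrac32S\big)+\tfrac12D .
$$

Thus $D\le\beta E(2G+3S)$. ∎

**Proof of Theorem 3.** Suppose first that $20\beta E\le\eta$, and take

$$
K=\min\Big\{T,\Big\lfloor\frac\eta{20\beta E}\Big\rfloor\Big\}\ge1 .
$$

Lemma 2 applies because $\eta\le1/L$. With the Cauchy–Schwarz inequality it gives $\mathbb E\|d_t\|^2\le\beta^2E^2(8G^2+18K^2U_K)$ for $t<K$. Lemma 1 then yields

$$
U_K\le\frac{4\Delta}{\eta K}+\frac{88\beta^2E^2G^2}{\eta^2}+198\Big(\frac{\beta EK}\eta\Big)^2U_K .
$$

The coefficient of $U_K$ on the right is at most $198/400<1/2$. Therefore

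$$
\min_{0\le t<T}\mathbb E\|u_t\|^2\le U_K\le\frac{8\Delta}{\eta K}+\frac{176\beta^2E^2G^2}{\eta^2}.
$$

Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $1/K\le1/T+40\beta E/\eta$. Substituting $\beta=c/\sqrt T$ gives (4).

If instead $20\beta E>\eta$, the first term of (4) is at least $16L\Delta$. By smoothness, $\Delta\ge f(x_0)-f(x_0-u_0/L)\ge\|u_0\|^2/(2L)$, so (4) holds already at $t=0$. ∎

### S.2 Proofs of the Further Results

**Proof of Corollary 4.** The condition on $T$ says that $(1+m)\beta^2E^2/\eta^2\le1/400$. In particular, Lemma 2 applies with $K=1$ to the run started at $x_t$, and gives

$$
\|d_t\|\le2\beta E\|\nabla g(x_t)\|\le2\beta E(W+\|v_t\|).
$$

Since $\|v_t\|^2\le2(1+m)\|u_t\|^2$, it follows that

$$
\|d_t\|^2\le\beta^2E^2\big(8W^2+16(1+m)\|u_t\|^2\big).
$$

Lemma 1 with $K=T$ now gives

$$
U_T\le\frac{4\Delta}{\eta T}+\frac{88\beta^2E^2W^2}{\eta^2}+\frac{176}{400}\,U_T ,
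$$

and the claim follows by rearranging. ∎

**Proof of Proposition 5.** Take $p_1=p_2=\frac12$, $x_0=0$, and

$$
f_1=4\sin x,\qquad f_2=-2\sin x,\qquad g_1=g_2=-\sin x,\qquad \psi=\sin x-\tfrac13\sin^3x .
$$

Thus $f=\sin x$ and $\psi'=\cos^3x$. Client $i$ has one current sample, with loss $g_i$, and two past samples, with losses $f_i+\psi$ and $f_i-\psi$. Its buffer holds one past sample, chosen uniformly and independently of the other client.

*The hypotheses.* Every sample loss is bounded and $6$-smooth, which gives Assumption 1 of KSP. All derivatives are bounded, so $\omega<\infty$. With $m_1=\frac1{16}$ and $m_2=\frac14$,

$$
|(f_i^\dagger)'-f_i'|^2=\cos^6x\le\cos^2x=m_i|f_i'|^2=|f'|^2 .
$$

This gives their Assumption 2, and (3) for every $m\ge1$. Their Assumption 3 holds because $|(f_i^\dagger)'|\le5|\cos x|=5|g'|$.

*The iterates.* Any smoothness constant for $f_1$ is at least $4$, so $\alpha\le\frac14$. The condition on $T$ gives $\beta E\le\alpha/3$. With probability $\frac14$ both clients store the sample with loss $f_i-\psi$. On this event $(f^\dagger)'=\cos x\sin^2x$, and

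$$
x_{t+1}=\varphi(x_t)+d_t,\qquad\text{where }\ \varphi(x)=x-\alpha\cos x\sin^2x .
$$

We show by induction that $x_t\in[0,\pi/4]$ on this event. Suppose this holds at round $t$. Each local step (1) adds $\beta_t\cos y$, where $y$ is a local iterate already computed. By induction on $k$, we have $x^i_{t,k}\in[x_t,x_t+k\beta]\subset[0,\pi/2]$. Hence $0\le d_t\le\alpha/3$.

On $[0,\pi/4]$ we have $\varphi'\ge1-2\alpha>0$. Therefore

$$
0=\varphi(0)\le x_{t+1}\le\varphi\Big(\frac\pi4\Big)+\frac\alpha3=\frac\pi4-\frac\alpha{2\sqrt2}+\frac\alpha3<\frac\pi4 ,
$$

which completes the induction.

Thus, with probability at least $\frac14$, we have $|f'(x_t)|^2=\cos^2x_t\ge\frac12$ for every $t$. ∎

### S.3 Relation to the Quantities Used by KSP

**The dissimilarity constant.** The loss of client $i$ on $\mathcal M^i\cup\mathcal C^i$ is

$$
\tilde h_i=\theta_if_i^\dagger+(1-\theta_i)g_i,\qquad \theta_i=\frac{|\mathcal M^i|}{|\mathcal M^i|+|\mathcal C^i|}.
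$$

KSP define $\omega^2=\sum_ip_i\sup_{\mathcal D,x}\|\nabla h_{i,\mathcal D}(x)-\nabla\tilde h_i(x)\|^2$. Here $h_{i,\mathcal D}$ is the average loss on $\mathcal D$, and $\mathcal C^i\subseteq\mathcal D\subseteq\mathcal M^i\cup\mathcal C^i$.

Take $\mathcal D=\mathcal C^i$ and note that $\nabla g_i-\nabla\tilde h_i=\theta_i(\nabla g_i-\nabla f_i^\dagger)$. Jensen's inequality gives

$$
\|\nabla g-\nabla f^\dagger\|\le\frac{\omega}{\min_i\theta_i}.
$$

The maximum of the right-hand side over the finitely many possible buffers serves as $W$ in Corollary 4.

**The overfitting term.** In our notation, the term that KSP discard is

$$
B(t)=-\frac{\alpha m}{1+m}\langle u_t,b_t\rangle-\langle b_t,d_t\rangle .
$$

Their argument treats both inner products as having mean zero, whereas C(ii) asks this only of the first. One may instead assume just $\mathbb E B(t)=0$. The bias term in the bound on $\mathrm I$ then has mean $\mathbb E\langle b_t,d_t\rangle\le\sqrt m\,\mathbb E[\|u_t\|\|d_t\|]$. Adding it to $\mathrm{II}$ proves Lemma 1 with $\eta=\alpha$ and with $(3+2\sqrt m)^2+2$ in place of $11$. The same rates follow with adjusted constants.
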